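# A Short Proof of the Monotonicity Theorem for Löwner Operators and Its Application to Symmetric Cone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

Kong, Tunçel and Xiu proved that the Löwner operator of a locally Lipschitz scalar function on a Euclidean Jordan algebra is monotone, strictly monotone or strongly monotone exactly when the scalar function is. We obtain all three equivalences from one finite identity, a Jordan-algebraic form of the computation behind Klein's trace inequality for matrices. The only result on Jordan algebras that we assume is the spectral decomposition, which is already needed to define the operator. No derivative is taken, and the Lipschitz hypothesis is not needed. As an application, we show that a nondecreasing function vanishing at the origin generates a Mangasarian C-function for the symmetric cone complementarity problem if and only if it has no other zero.

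*Key words:* Löwner operator, Euclidean Jordan algebra, Monotonicity, Klein's inequality, C-function

*MSC2020 subject classification:* Primary: 17C20, 47H05; secondary: 90C33

*Abbreviated Title:* A Short Proof of Monotonicity for Löwner Operators

*History:* January 2027

## 1. Introduction.

A function $g:(a,b)\to\mathbb R$ acts on a Euclidean Jordan algebra $\mathcal J$ through eigenvalues. If $x=\sum_i\lambda_ic_i$ is a spectral decomposition with every $\lambda_i\in(a,b)$, one sets

$$G(x):=\sum_i g(\lambda_i)c_i. \tag{1}$$

Such maps were studied by Löwner [9] for matrices and by Korányi [8] for Jordan algebras. Sun and Sun [13] named them *Löwner operators*.

Kong, Tunçel and Xiu [7, Theorem 9] showed that, for locally Lipschitz $g$, the operator $G$ is (strictly/strongly) monotone with respect to the inner product if and only if $g$ is. They used this to carry the complementarity functions of Mangasarian [11] over to symmetric cones, answering a question of Tseng [15].

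Their proof starts from a description of the Clarke generalized Jacobian of $G$, adapted from [6] and built on the derivative formulas of [8, 13]. It then applies the monotonicity criterion of Luc and Schaible [10]. For strict monotonicity it also needs the Peirce decomposition, positivity of the quadratic representation, a nonsmooth mean value theorem, and separate arguments for pairs that do and do not operator commute.

A second route is to view $G$ as the gradient of a convex trace function. Martin and Neff [12, Proposition 2.8] take it for real symmetric matrices and continuously differentiable $g$. In a Jordan algebra it requires both the convexity theorem and the differentiation theorem for spectral functions, for which see Baes [1]. For real symmetric matrices there is also Hill's monotonicity theorem for general isotropic functions, recently given a complete proof by Voss et al. [16].

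The closest antecedent of our argument is more elementary. Trace inequalities for functions of two Hermitian matrices can be proved by expanding in their eigenbases $\{u_i\}$ and $\{v_j\}$, which yields a sum with nonnegative weights $|\langle u_i,v_j\rangle|^2$. This is the standard proof of the generalized Klein inequality; see Tropp [14, Proposition 8.3.5], and Davis [2] for an early related inequality. For matrices our proof reduces to that calculation, and we claim no novelty in that case.

The contribution of this paper is to observe that the calculation needs neither eigenvectors nor an associative product, and that it gives the whole theorem of [7]. It needs only the classical fact that two idempotents have a nonnegative inner product, which we derive from the axioms in a few lines. The resulting proof uses no differentiation, convexity, eigenvalue inequality or Peirce decomposition. It treats the three kinds of monotonicity together, and it applies to every function $g$ and every inner product compatible with the Jordan product.

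Section 2 contains the definitions and the fact about idempotents. Section 3 proves the main theorem. Section 4 gives short proofs of the C-function theorems of [7, Theorems 18 and 19] and determines exactly which nondecreasing functions vanishing at the origin can be used in them.

Throughout, $\mathcal J\ne\{0\}$, all sums are finite, and $\|\cdot\|$ is the norm of the inner product $\langle\cdot,\cdot\rangle$. We allow $-\infty\le a<b\le+\infty$.

## 2. Preliminaries.

Let $\mathcal J$ be a finite-dimensional real inner product space with a bilinear product $\circ$ and an identity element $e$, and write $x^2:=x\circ x$. It is a *Euclidean Jordan algebra* if, for all $x,y,z\in\mathcal J$,

(i) $x\circ y=y\circ x$;

(ii) $x\circ(x^2\circ y)=x^2\circ(x\circ y)$;

(iii) $\langle x\circ y,z\rangle=\langle x,y\circ z\rangle$.

In particular, $\langle y,z\rangle=\langle e,y\circ z\rangle$. An *idempotent* is a nonzero element $c$ with $c^2=c$. Idempotents $c_1,\dots,c_k$ form a *complete system* if $c_i\circ c_j=0$ for $i\ne j$ and $\sum_ic_i=e$.

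**Spectral Decomposition** (Theorem III.1.1, [3]) *Every $x\in\mathcal J$ can be written as $x=\sum_i\lambda_ic_i$, with distinct real numbers $\lambda_i$ and a complete system $\{c_i\}$. This representation is unique up to the order of its terms.*

The $\lambda_i$ are the *eigenvalues* of $x$. We denote by $\mathcal J(a,b)$ the set of elements whose eigenvalues all lie in $(a,b)$. This is the open box of [7], and (1) defines $G$ on it. Formula (1) remains valid for an expansion over a complete system with repeated coefficients, since terms with equal coefficients can be merged.

The next lemma and its proof are classical; compare Proposition III.1.3 and Theorem III.2.1 of [3].

**Lemma 1** *Any two idempotents $c,d\in\mathcal J$ satisfy $\langle c,d\rangle\ge0$.*

**Proof.** By (i) and (iii), the linear map $h\mapsto c\circ h$ is symmetric. Suppose $c\circ h=\lambda h$ with $h\neq0$. Put $x=c+th$ and $y=c$ in (ii), noting that $x^2=c+2t\lambda h+t^2h^2$. Comparing the coefficients of $t$ gives

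$$\lambda+2\lambda^3=3\lambda^2,$$

which no negative $\lambda$ satisfies. The map is therefore positive semidefinite, and $\langle c,d\rangle=\langle c,d\circ d\rangle=\langle c\circ d,d\rangle\ge0$. □

## 3. Monotonicity.

Let $D\subseteq\mathcal J$. A map $F:D\to\mathcal J$ is *monotone* if

$$\langle x-y,F(x)-F(y)\rangle\ge0\qquad\text{for all }x,y\in D.$$

It is *strictly monotone* if this inequality is strict whenever $x\ne y$. It is *strongly monotone with modulus* $\mu>0$ if the left side is always at least $\mu\|x-y\|^2$. For a scalar function $g$, the same definitions apply to $(s-t)(g(s)-g(t))$.

For locally Lipschitz $g$, the following statement is [7, Theorem 9].

**Theorem 2** *Let $g:(a,b)\to\mathbb R$ be any function, with Löwner operator $G:\mathcal J(a,b)\to\mathcal J$. Then:*

*(a) $G$ is monotone if and only if $g$ is.*

*(b) $G$ is strictly monotone if and only if $g$ is.*

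*(c) $G$ is strongly monotone with modulus $\mu>0$ if and only if $g$ is, with the same modulus.*

**Proof.** "⇒" For $s,t\in(a,b)$, take $x=se$ and $y=te$. Then $\langle x-y,G(x)-G(y)\rangle=(s-t)(g(s)-g(t))\|e\|^2$ and $\|x-y\|^2=(s-t)^2\|e\|^2$. So each property passes from $G$ to $g$.

"⇐" Write $x=\sum_i\lambda_ic_i$ and $y=\sum_j\nu_jd_j$ over complete systems, and set $w_{ij}:=\langle c_i,d_j\rangle$. By Lemma 1, $w_{ij}\ge0$. Since $c_i\circ x=\lambda_ic_i$ and $e=\sum_jd_j$, we have $\langle c_i,x\rangle=\langle e,c_i\circ x\rangle=\lambda_i\sum_jw_{ij}$. In the same way, $\langle d_j,y\rangle=\nu_j\sum_iw_{ij}$. Hence

$$\langle c_i,x-y\rangle=\sum_jw_{ij}(\lambda_i-\nu_j),\qquad \langle d_j,x-y\rangle=\sum_iw_{ij}(\lambda_i-\nu_j).$$

As $G(x)-G(y)=\sum_ig(\lambda_i)c_i-\sum_jg(\nu_j)d_j$, it follows that

$$\langle x-y,G(x)-G(y)\rangle=\sum_{i,j}w_{ij}\,(\lambda_i-\nu_j)\bigl(g(\lambda_i)-g(\nu_j)\bigr). \tag{2}$$

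For the function $g(t)=t$, this identity reads

$$\|x-y\|^2=\sum_{i,j}w_{ij}\,(\lambda_i-\nu_j)^2. \tag{3}$$

Part (a): If $g$ is monotone, every term of (2) is nonnegative.

Part (b): If $x\ne y$, some term of (3) is positive. For strictly monotone $g$, the corresponding term of (2) is positive and the others are nonnegative.

Part (c): If $g$ has modulus $\mu$, every term of (2) is at least $\mu$ times the corresponding term of (3). □

Two remarks conclude the section.

(i) Lemma 1 is itself an immediate consequence of the theorem, so the proof uses no more than it has to. Take $g(t)=\max\{t,0\}$, $x=c$ and $y=-sd$ with $s>0$. Monotonicity of $G$ says that $\langle c+sd,c\rangle\ge0$ for all $s>0$, which forces $\langle c,d\rangle\ge0$.

(ii) The derivation of (2) and (3) allows repeated coefficients. So (3) also applies to the pair $G(x),G(y)$, with the same weights:

$$\|G(x)-G(y)\|^2=\sum_{i,j}w_{ij}\bigl(g(\lambda_i)-g(\nu_j)\bigr)^2.$$

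A term of this sum vanishes whenever the corresponding term of (2) does. Consequently, for monotone $g$,

$$\langle x-y,G(x)-G(y)\rangle=0\ \Longrightarrow\ G(x)=G(y). \tag{4}$$

For the related transfer of Hölder continuity from $g$ to $G$, see [5].

## 4. Application: Mangasarian C-function.

Let $K:=\{u^2:u\in\mathcal J\}$ be the symmetric cone of $\mathcal J$. By the spectral decomposition, $K$ consists of the elements with nonnegative eigenvalues. Lemma 1 therefore gives $\langle u,v\rangle\ge0$ for all $u,v\in K$.

A map $\Phi:\mathcal J\times\mathcal J\to\mathcal J$ is a *C-function* if its zeros are exactly the pairs satisfying

$$x\in K,\qquad y\in K,\qquad\langle x,y\rangle=0. \tag{5}$$

Fix $\theta:\mathbb R\to\mathbb R$ with $\theta(0)=0$, and let $\Theta$ be its Löwner operator. Write $|z|$ and $z_+$ for the Löwner operators of $|t|$ and $\max\{t,0\}$ evaluated at $z$. As in [7, 11], define

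$$\Phi_M(x,y):=\Theta(|x-y|)-\Theta(x)-\Theta(y).$$

In [7], $\Phi_M(x,y)$ is paired with the common off-diagonal Peirce part of $x$ and $y$. We keep the idea of such a pairing but use the natural residual, which avoids the Peirce decomposition. Set

$$p:=(x-y)_+,\qquad q:=(y-x)_+,\qquad m:=x-p=y-q.$$

The spectral decomposition of $x-y$ and the condition $\theta(0)=0$ show that

$$p,q\in K,\qquad p\circ q=\Theta(p)\circ\Theta(q)=0,\qquad \Theta(|x-y|)=\Theta(p)+\Theta(q). \tag{6}$$

Therefore

$$-\langle m,\Phi_M(x,y)\rangle=\langle x-p,\Theta(x)-\Theta(p)\rangle+\langle y-q,\Theta(y)-\Theta(q)\rangle. \tag{7}$$

We first recover [7, Theorem 18]. By Theorem 2(b), its hypothesis that $\Theta$ be strictly monotone is equivalent to the one below.

**Theorem 3** *Let $\theta:\mathbb R\to\mathbb R$ be strictly increasing with $\theta(0)=0$. For $x,y\in\mathcal J$, the following are equivalent:*

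*(a) $x,y\in K$ and $x\circ y=0$.*

*(b) $x,y\in K$ and $\langle x,y\rangle=0$.*

*(c) $\Phi_M(x,y)=0$.*

**Proof.** "(a) ⇒ (b)" We have $\langle x,y\rangle=\langle e,x\circ y\rangle=0$.

"(b) ⇒ (c)" It is well known that (b) forces $m=0$; see [4, Proposition 6]. Indeed, since $\langle x,y\rangle=\langle p,q\rangle=0$,

$$\|m\|^2=\langle x-p,y-q\rangle=-\langle x,q\rangle-\langle p,y\rangle\le0.$$

Thus $x=p$ and $y=q$, and (6) gives $\Phi_M(x,y)=0$.

"(c) ⇒ (a)" If $m\neq0$, both terms on the right of (7) are positive by Theorem 2(b), contradicting (c). Thus $x=p$ and $y=q$, and (6) gives (a). □

Strict increase can be relaxed. The next result contains [7, Theorem 19], where $\Theta$ is assumed monotone everywhere and strictly monotone near the origin.

**Theorem 4** *Let $\theta:\mathbb R\to\mathbb R$ be nondecreasing with $\theta(0)=0$. Then $\Phi_M$ is a C-function if and only if $\theta(t)\ne0$ for every $t\ne0$.*

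**Proof.** "⇒" If $\theta(t)=0$ for some $t\ne0$, then the pair $x=y=te$ is a zero of $\Phi_M$ that violates (5).

"⇐" The step "(b) ⇒ (c)" above used only $\theta(0)=0$, so (5) implies $\Phi_M(x,y)=0$.

Conversely, suppose $\Phi_M(x,y)=0$. Both terms on the right of (7) are nonnegative by Theorem 2(a), so both vanish. By (4),

$$\Theta(x)=\Theta(p)\in K,\qquad\Theta(y)=\Theta(q)\in K.$$

Since $\theta(t)$ has the same sign as $t$, the eigenvalues $\lambda_i$ of $x$ and $\nu_j$ of $y$ are nonnegative. Hence $x,y\in K$. With the weights $w_{ij}$ from the proof of Theorem 2, (6) yields

$$\sum_{i,j}w_{ij}\,\theta(\lambda_i)\theta(\nu_j)=\langle\Theta(x),\Theta(y)\rangle=\langle\Theta(p),\Theta(q)\rangle=0.$$

The terms on the left are nonnegative, so each is zero. Because $\theta$ vanishes only at $0$, we get $w_{ij}\lambda_i\nu_j=0$ for all $i,j$. Summing over $i$ and $j$ gives $\langle x,y\rangle=0$. □
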